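\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Sol}{\mathbf{S}}
\newcommand{\Mb}{\bm{\mathcal{M}}}
\newcommand{\Nb}{\bm{\mathcal{N}}}
\newcommand{\Phib}{\bm{\Phi}}
\newcommand{\Psib}{\bm{\Psi}}
\newcommand{\Psix}{\bm{\Psi}^{\mathbf{x}}}
\newcommand{\Psiu}{\bm{\Psi}^{\mathbf{u}}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\CLp}{\mathcal{CL}_p[\mathbf{F}]}
\newcommand{\Xp}{\mathcal{X}_p[\mathbf{F}]}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Neural System Level Synthesis Revisited:\\ A Direct Proof of the Parametrization Theorem}
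\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider state-feedback control of a known nonlinear discrete-time system with additive disturbances, equipped with a base controller that makes the loop $\ell_p$-stable with respect to the disturbance and an auxiliary input. Furieri, Galimberti and Ferrari-Trecate proved that adding a stable operator of the reconstructed disturbance preserves stability, and that every achievable stable closed-loop map arises in this way if the base controller is itself stable. We derive both statements, under the same hypotheses, from one identity between signals. The proof uses only the uniqueness of trajectories, which is already needed to state the theorem, and it requires no further induction and no operator inversion. For such a base controller, the same identity gives a necessary and sufficient condition for the parametrization to be complete. When the system is linear time-invariant in state-space form, this condition is stability of the base controller.
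\end{abstract}

\section{Introduction}

A parametrization of stabilizing controllers turns closed-loop stability, which is hard to impose during optimization, into open-loop stability of a free parameter. For nonlinear plants, results of this kind go back to Desoer and Liu \cite{desoer} and to Anantharam and Desoer \cite{anantharam}. They were developed further through Internal Model Control (IMC) \cite{economou} and kernel representations \cite{paice}. In discrete time, the nonlinear System Level Synthesis (SLS) of Ho \cite{ho} describes the achievable closed-loop maps by an operator equation.

Furieri, Galimberti and Ferrari-Trecate \cite[Theorem~2]{neursls} showed that this equation need not be imposed when a strongly stabilizing base controller is available: the stable closed-loop maps are then generated by one free stable operator. Their proof exhibits the parameter associated with a desired map. It then shows, by induction on time, that the state and input components of the resulting closed-loop operator agree with the desired ones.

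Later work has taken two directions. The first stays with state feedback. The IMC formulation of \cite[Theorem~1]{boost} absorbs the base controller into the plant, which identifies the input map at once, and keeps an induction for the state map. A version for contracting and Lipschitz closed loops appears in \cite[Theorem~2]{barbara}. The second direction concerns input-output models, where inverses of causal operators are used to describe controllers \cite{galimberti} and, dually, the plants stabilized by a given controller \cite{meroi}. The tutorial \cite{tutorial} surveys the area.

\subsection{Contributions}

We prove \cite[Theorem~2]{neursls} at full strength from a single observation: a trajectory of the plant is determined by the disturbance and by the deviation of the input from the base controller. The inductions of \cite{neursls,boost} become a substitution, and no external result is invoked. Remark~\ref{rem:credit} credits the ingredients and states the scope of this comparison.

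We then use the same observation to settle the role of strong stabilization. For a base controller that is stabilizing in the sense of Definition~\ref{def:IS}, the parametrization is complete exactly when that controller has an $\ell_p$ output along every plant trajectory whose state, input and disturbance lie in $\ell_p$. We are not aware of an earlier statement of this equivalence. It is not used in the main proof.

\smallskip

\textbf{Notation:}
Fix $1\leq p\leq\infty$. We write $\ell^n$ for the space of sequences $\xb=(x_0,x_1,\ldots)$ in $\mathbb{R}^n$, and $\ell_p^n$ for its subspace of $p$-summable sequences (bounded ones if $p=\infty$). Dimensions are dropped when clear, and $x_{t:0}=(x_0,\ldots,x_t)$. An operator $\mathbf{A}:\ell^n\to\ell^m$ is \emph{causal} if its output at time $t$ is a function $A_t(x_{t:0})$. The class $\Lp$ of \emph{stable} operators consists of the causal operators that map $\ell_p$ into $\ell_p$. Neither continuity nor a finite gain is required. Directly from this definition, compositions and differences of stable operators are stable.

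\section{Problem Statement and Closed-Loop Maps}
\label{sec:problem}

As in \cite{neursls}, the plant has state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$ and disturbance $w_t\in\mathbb{R}^n$, and obeys
\begin{equation}
\label{eq:time}
x_t=f_t(x_{t-1:0},u_{t-1:0})+w_t\,,\quad t=0,1,\ldots
\end{equation}
Here $f_0=0$, so that $x_0=w_0$, and $f_1,f_2,\ldots$ are arbitrary functions. Collecting them in an operator $\Fb$ gives
\begin{equation}
\label{eq:plant}
\xb=\Fb(\xb,\ub)+\wb\,.
\end{equation}

Close the loop with $\ub=\Kb(\xb)+\vb$, where $\Kb$ is causal and $\vb$ is an auxiliary input. List the unknowns in the order $x_0,u_0,x_1,u_1,\ldots$ Then \eqref{eq:time} and $u_t=K_t(x_{t:0})+v_t$ give each unknown explicitly in terms of earlier unknowns and of $w_t$ or $v_t$. Hence, \emph{for every $(\wb,\vb)\in\ell^n\times\ell^m$ the loop has exactly one solution, and this solution depends causally on $(\wb,\vb)$}.

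For $\vb=0$, denote the solution by $(\xb,\ub)=\Phib[\Fb,\Kb](\wb)$. The set to be parametrized is
\begin{equation*}
\CLp=\{\Phib[\Fb,\Kb]~|~\Kb\text{ causal},~\Phib[\Fb,\Kb]\in\Lp\}\,.
\end{equation*}
We write its elements as $\Psib=(\Psix,\Psiu)$, separating the state and input components.

\section{Main Result: A Direct Proof of the Parametrization}
\label{sec:main}

Fix a causal \emph{base controller} $\Kb'$, and let $\Sol(\wb,\vb)$ be the unique solution $(\xb,\ub)$ of
\begin{equation}
\label{eq:base}
\xb=\Fb(\xb,\ub)+\wb\,,\qquad \ub=\Kb'(\xb)+\vb\,.
\end{equation}
The following notions are those of \cite[Definitions~1 and~2]{neursls}.

\smallskip

\begin{definition}
\label{def:IS}
The controller $\Kb'$ is \emph{$\ell_p$-Input-State ($\ell_p$-IS) stabilizing} if $\Sol\in\Lp$. It is \emph{strongly $\ell_p$-IS stabilizing} if both $\Sol\in\Lp$ and $\Kb'\in\Lp$.
\end{definition}

\smallskip

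Given a causal operator $\Mb:\ell^n\to\ell^m$, consider the control law
\begin{equation}
\label{eq:policy}
\ub=\Kb'(\xb)+\Mb\big(\xb-\Fb(\xb,\ub)\big)\,.
\end{equation}
At time $t$, its right-hand side involves only $x_{t:0}$ and $u_{t-1:0}$. It therefore defines a causal policy, which we denote by $\ub=\Kb_{\Mb}(\xb)$. The next statement is \cite[Theorem~2]{neursls}.

\smallskip

\begin{theorem}
\label{th:main}
For the plant \eqref{eq:plant}, the following hold.
\begin{enumerate}
\item If $\Kb'$ is $\ell_p$-IS stabilizing, then $\Phib[\Fb,\Kb_{\Mb}]\in\CLp$ for every $\Mb\in\Lp$.
\item If $\Kb'$ is strongly $\ell_p$-IS stabilizing, then every $\Psib\in\CLp$ equals $\Phib[\Fb,\Kb_{\Mb}]$ for some $\Mb\in\Lp$.
\end{enumerate}
\end{theorem}

\smallskip

\begin{proof}
Any solution of \eqref{eq:plant} solves \eqref{eq:base} with $\vb=\ub-\Kb'(\xb)$. By uniqueness, it satisfies
\begin{equation}
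\label{eq:key}
(\xb,\ub)=\Sol\big(\wb,\,\ub-\Kb'(\xb)\big)\,.
\end{equation}
Under the policy $\Kb_{\Mb}$, equations \eqref{eq:plant} and \eqref{eq:policy} give $\ub-\Kb'(\xb)=\Mb(\wb)$. Thus, for every causal $\Mb$ and every $\wb\in\ell^n$,
\begin{equation}
\label{eq:cl}
\Phib[\Fb,\Kb_{\Mb}](\wb)=\Sol\big(\wb,\Mb(\wb)\big)\,.
\end{equation}

$1)$ If $\Sol,\Mb\in\Lp$ and $\wb\in\ell_p$, the right-hand side of \eqref{eq:cl} lies in $\ell_p$.

$2)$ Take $\Mb=\Psiu-\Kb'\circ\Psix$, which is stable because $\Psiu$, $\Kb'$ and $\Psix$ are. The pair $\Psib(\wb)$ solves \eqref{eq:plant}, and for this pair \eqref{eq:key} reads $\Psib(\wb)=\Sol(\wb,\Mb(\wb))$. By \eqref{eq:cl}, $\Psib=\Phib[\Fb,\Kb_{\Mb}]$.
\end{proof}

\smallskip

The corresponding statement about policies also follows without inverting an operator.

\smallskip

\begin{corollary}
\label{cor:policies}
If $\Kb'$ is strongly $\ell_p$-IS stabilizing, then $\Mb\mapsto\Kb_{\Mb}$ is a bijection from the stable operators $\ell^n\to\ell^m$ onto the causal policies $\Kb$ with $\Phib[\Fb,\Kb]\in\Lp$.
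\end{corollary}

\begin{proof}
The map takes values in that set by point~1 of Theorem~\ref{th:main}. It is injective because $\Mb(\wb)=\ub-\Kb'(\xb)$ for $(\xb,\ub)=\Phib[\Fb,\Kb_{\Mb}](\wb)$. Given $\Kb$ in that set, point~2 provides $\Mb\in\Lp$ with $\Phib[\Fb,\Kb_{\Mb}]=\Phib[\Fb,\Kb]$. For any $\xb\in\ell^n$, the pair $(\xb,\Kb(\xb))$ is the response under $\Kb$ to $\wb=\xb-\Fb(\xb,\Kb(\xb))$. It is then also the response under $\Kb_{\Mb}$, so $\Kb(\xb)=\Kb_{\Mb}(\xb)$.
\end{proof}

\smallskip

\begin{remark}
\label{rem:credit}
The choice of $\Mb$ in point~2 is that of \cite{neursls}; by the injectivity just shown, there is no other. The cancellation $\xb-\Fb(\xb,\ub)=\wb$ is the IMC principle \cite{economou,boost}, and \eqref{eq:cl} has the form of a system-level coordinate in the sense of \cite[Definition~1]{tutorial}. Reading the external signals of a loop off its trajectories is the idea behind kernel representations \cite{paice}, and it is stated for input-output loops in \cite[Proposition~1]{galimberti}.

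The simplification comes from applying \eqref{eq:key} to the \emph{desired} response as well, so that both responses are values of the same function $\Sol$ at the same point. Recursion in time is still needed to define $\Phib$, $\Sol$ and $\Kb_{\Mb}$, and hence to state the theorem. The proofs in \cite{neursls} and \cite{boost} rely on these same recursions and then run an additional induction on the time components of two operators. That step is absent here. So are the SLS characterization \cite[Theorem~III.3]{ho} and the inversion lemma \cite[Proposition~III.1]{ho}, a version of which underlies the proof of the dual result \cite[Theorem~1]{meroi}. This comparison does not cover the proofs given in the later sections and appendices of \cite{barbara,galimberti,tutorial}, and an argument this elementary may have been noticed by others.
\end{remark}

\section{An Exact Condition for Completeness}
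\label{sec:exact}

Call the parametrization \emph{complete} if every $\Psib\in\CLp$ equals $\Phib[\Fb,\Kb_{\Mb}]$ for some $\Mb\in\Lp$. In the proof of Theorem~\ref{th:main}, stability of $\Kb'$ is used only on state sequences in
\begin{equation*}
\Xp=\{\xb\in\ell_p^n~|~\exists\,\ub\in\ell_p^m:~\xb-\Fb(\xb,\ub)\in\ell_p^n\}\,.
\end{equation*}
This set depends on the plant and not on $\Kb'$. We now show that stability on this set is also necessary.

\smallskip

\begin{theorem}
\label{th:exact}
Let $\Kb'$ be $\ell_p$-IS stabilizing. The parametrization is complete if and only if $\Kb'(\xb)\in\ell_p$ for every $\xb\in\Xp$.
\end{theorem}

\smallskip

\begin{proof}
Suppose that the condition holds, and let $\Psib\in\CLp$. For $\wb\in\ell_p$ we have $\Psix(\wb)\in\Xp$, as witnessed by $\ub=\Psiu(\wb)$. Hence $\Mb=\Psiu-\Kb'\circ\Psix$ is stable, and \eqref{eq:key}--\eqref{eq:cl} give $\Psib=\Phib[\Fb,\Kb_{\Mb}]$ as before.

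Conversely, suppose that the parametrization is complete. Let $\bar{\xb}\in\Xp$, choose $\bar{\ub},\bar{\wb}\in\ell_p$ with $\bar{\xb}=\Fb(\bar{\xb},\bar{\ub})+\bar{\wb}$, and set $\bar{\vb}=\bar{\ub}-\Kb'(\bar{\xb})$. Define a causal operator $\Nb$ by
\begin{equation*}
\mathcal{N}_t(w_{t:0})=
\begin{cases}
\bar{v}_t & \text{if } w_{t:0}=\bar{w}_{t:0}\,,\\
0 & \text{otherwise},
\end{cases}
\end{equation*}
and let $\Psib=\Phib[\Fb,\Kb_{\Nb}]$. Equations \eqref{eq:key} and \eqref{eq:cl} require no stability, and they give $\Psib(\bar{\wb})=\Sol(\bar{\wb},\bar{\vb})=(\bar{\xb},\bar{\ub})\in\ell_p$. For any other $\wb\in\ell_p$, the sequence $\Nb(\wb)$ vanishes from the first time at which $\wb$ and $\bar{\wb}$ differ. It thus lies in $\ell_p$, and so does $\Psib(\wb)=\Sol(\wb,\Nb(\wb))$. Therefore $\Psib\in\CLp$.

By completeness, $\Psib=\Phib[\Fb,\Kb_{\Mb}]$ for some $\Mb\in\Lp$. Evaluating \eqref{eq:policy} on the response to $\bar{\wb}$ yields $\Kb'(\bar{\xb})=\bar{\ub}-\Mb(\bar{\wb})\in\ell_p$.
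\end{proof}

\smallskip

The policy $\Kb_{\Nb}$ may be discontinuous, which the definition of $\CLp$ allows. We make no claim of necessity for smaller classes, such as continuous or finite-gain closed-loop maps.

\subsection{The case of linear systems}

For the system $x_t=Ax_{t-1}+Bu_{t-1}+w_t$, one has $\Fb(\xb,0)=(0,Ax_0,Ax_1,\ldots)\in\ell_p$ whenever $\xb\in\ell_p$, whether or not $A$ is Schur-stable. For every plant with this property, the additional hypothesis in point~2 of Theorem~\ref{th:main} cannot be weakened.

\smallskip

\begin{corollary}
\label{cor:linear}
Assume that $\Fb(\xb,0)\in\ell_p$ for all $\xb\in\ell_p$, and let $\Kb'$ be $\ell_p$-IS stabilizing. The parametrization is complete if and only if $\Kb'\in\Lp$.
\end{corollary}

\begin{proof}
Taking $\ub=0$ shows that $\Xp=\ell_p^n$. Now apply Theorem~\ref{th:exact}.
\end{proof}

\section{Examples}

Two scalar examples show that both outcomes occur for an $\ell_p$-IS stabilizing base controller that is not stable. Signals are zero at negative times, and $s_t=x_0+\cdots+x_t$. The operator $\xb\mapsto\mathbf{s}$ is not in $\Lp$: take a unit impulse if $p<\infty$, and a nonzero constant sequence if $p=\infty$. On the other hand, $\mathbf{s}\in\ell_p$ implies $\xb\in\ell_p$, because $x_t=s_t-s_{t-1}$.

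\emph{An incomplete parametrization.} Let $x_t=u_{t-1}+w_t$ and $\Kb'(\xb)=-\mathbf{s}$. The loop \eqref{eq:base} gives $s_t=v_{t-1}+w_t$ and $\ub=\vb-\mathbf{s}$, so $\Kb'$ is $\ell_p$-IS stabilizing. By Corollary~\ref{cor:linear}, the parametrization is not complete. Indeed, the zero policy has the stable closed-loop map $\wb\mapsto(\wb,0)$, and achieving it requires $\Mb=-\Kb'\notin\Lp$.

\emph{A complete parametrization.} Let $x_t=-s_{t-1}+u_{t-1}+w_t$, which is of the form \eqref{eq:time}, and let $\Kb'(\xb)=\mathbf{s}/2$. The loop \eqref{eq:base} gives $s_t=s_{t-1}/2+v_{t-1}+w_t$ and $\ub=\mathbf{s}/2+\vb$. Summing a geometric series yields $\|\mathbf{s}\|_p\leq 2(\|\vb\|_p+\|\wb\|_p)$, so $\Kb'$ is $\ell_p$-IS stabilizing. Every plant trajectory satisfies $s_t=u_{t-1}+w_t$, so $\Kb'(\xb)\in\ell_p$ for all $\xb\in\Xp$. By Theorem~\ref{th:exact}, the parametrization is complete although $\Kb'\notin\Lp$. This case is not covered by point~2 of Theorem~\ref{th:main}.

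\section{Conclusions}

Every trajectory of the plant is a trajectory of the base loop, driven by the auxiliary input $\ub-\Kb'(\xb)$. Both parts of the parametrization theorem of \cite{neursls} follow from this fact by substitution. For an $\ell_p$-IS stabilizing base controller, it also shows that completeness is equivalent to stability of that controller on $\Xp$. Whether a comparable equivalence holds for finite-gain or incremental notions of stability is not addressed here.

\end{document}
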